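# Packing Numbers and Subsidies in Online Surge Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online ride sharing model of Fiat, Mansour and Shultz. A unit mass of taxicabs moves about a finite metric space, a ride is worth 1, and social welfare is the demand served minus the distance driven. We ask which feature of the map determines the competitive ratio, and whether the platform must pay for loss-making trips to attain it.

Let $\alpha_R$ be the largest number of locations with pairwise distances above $R$. For fixed $0<\epsilon<1$ and every metric, the optimal competitive ratio is $O(1/\alpha_{1+\epsilon})$ and $\Omega(1/(\alpha\log 2\alpha))$, where $\alpha=\alpha_{1-\epsilon}$. The logarithm is not needed when the diameter is bounded. In particular, never moving is optimal up to a constant on every metric whose distances all exceed $1+\epsilon$.

With bounded diameter and a subsidy of $\sigma\le1$ per ride, we obtain the ratio $\Omega(\sigma/\alpha+1/\alpha^2)$. We construct metrics on which this is tight for every $\sigma$.

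The impossibility results hold even for randomized platforms that dispatch taxicabs directly. The welfare guarantees can be induced by surge prices if all demand vectors are everywhere positive, or if each is concentrated at one location. In the second case the prices also respect the subsidy bound.

## 1 Introduction

Ride sharing platforms raise prices to draw drivers toward passengers. A driver who is drawn from far away may spend more on the pickup than the ride is worth. Such a trip loses welfare today, and it is justified only if it leaves the driver better placed for tomorrow.

Fiat, Mansour and Shultz [9] study this tradeoff by competitive analysis. On $k$ locations, the algorithm `stay`, which spreads the supply evenly and never moves it, is $1/k$-competitive. If all distances equal 1, the optimal ratio is $\Theta(1/\sqrt k)$. If all distances equal $1+\epsilon$, it is $O(1/(\epsilon k))$.

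These bounds count locations, and the impossibility results concern uniform metrics only. They do not determine the ratio of a path or a street grid. Moreover, the surge prices of [9] are computed from distances and may exceed the value of a ride, so someone other than the passenger has to pay the difference. We ask what ratio a given map allows, and how much of it depends on such payments.

### 1.1 Maximizing Social Welfare in an Arbitrary Metric

A set of locations is *$R$-separated* if its pairwise distances exceed $R$. The *packing number* $\alpha_R$ is the largest size of such a set. We show that the competitive ratio is governed by the packing number near the break-even distance 1. For every metric of diameter $\Delta$ and every $0<\epsilon<1$,

$$\frac{\epsilon^2}{16\,D\,\alpha_{1-\epsilon}}\ \le\ \text{optimal competitive ratio}\ \le\ \frac{O(\epsilon^{-12})}{\alpha_{1+\epsilon}},$$

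where

$$D=\min\{\max(1,\Delta),\ 2\log_2(2\alpha_{1-\epsilon})\}.\tag{1}$$

These are Theorems 3.4 and 4.3. The two radii cannot be merged: the uniform metric with distance 1 has $\alpha_{1-\epsilon}=k$, $\alpha_1=1$ and ratio $\Theta(1/\sqrt k)$.

For example, paths and grids with unit edges have ratio $\Theta(1/k)$. If each distance is set to $2/3$ or $4/3$ by a fair coin, then with high probability the ratio is $\Theta(1/\log k)$. This holds although no set of diameter at most 1 contains more than $O(\log k)$ locations.

### 1.2 The Value of a Subsidy

Now limit the platform to an average subsidy of $\sigma\in[0,1]$ per ride. Fix $\epsilon$, let $\alpha=\alpha_{1-\epsilon}$, and assume that the diameter is bounded. We give algorithms with ratio

$$\Omega\left(\frac\sigma\alpha+\frac1{\alpha^2}\right).$$

For every $\alpha$ there is a metric with distances $2/3$ and $4/3$ on which no algorithm does better, up to a constant (Theorem 5.3). On these metrics, capping the surge price at the value of a ride squares the competitive ratio. A subsidy below $1/\alpha$ per ride gains only a constant factor, and beyond that point the ratio grows in proportion to the subsidy.

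### 1.3 Related Work

The harm done by long pickups is studied in [4]. Ma, Fang and Parkes [14] give budget balanced, welfare optimal prices under complete information. The $k$-taxi problem was recently shown to admit a competitive ratio depending only on the number of taxis [5]. There, all requests must be served and distance is minimized, and a multiplicative bound on distance does not give one on value minus distance. We know of no work that improves on the bounds of [9] for this objective.

In *eternal domination*, guards occupy vertices of a graph, and each attack must be answered by moving one guard along an edge (see the survey [12]). Klostermeyer and MacGillivray [11] show that $\binom{\alpha+1}2$ guards suffice when the independence number is $\alpha$. Goldwasser and Klostermeyer [10] show that this is tight. Felsner [8] obtains the same bound for online chain partitions of up-growing orders.

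Our unsubsidized algorithm is a direct application of [11], and our subsidized algorithm borrows its idea of keeping guards in layers of independent sets. The lower bounds in [8, 10] concern deterministic, integral strategies that answer every request. Ours must also handle fractional supply, declined requests and a budget of long moves. The fractional game of [6] is different, since there all guards may move for free.

Our other tools are ball growing [2, 15], the work function walk from metrical task systems [3], and the geometric bursts of demand used in [9]. In Section 5 the adversary pairs nearly equal loads, as in lower bounds for the carpool problem [7, 1] and cup games [13].

## 2 Model and Notation

### 2.1 The Online Setting

Let $(V,\ell)$ be a metric space with $k$ points and diameter $\Delta$. Demands and supplies are probability vectors on $V$. A *flow* from $s$ to $s'$ is a nonnegative matrix $f$ with marginals $s$ and $s'$. Its cost is $\sum_{u,v}f(u,v)\ell_{uv}$, and $\mathrm{em}(s,s')$ is the least cost of such a flow.

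At time $t$ the algorithm sees the demand $d^t$ and then chooses the supply $s^t$. It does not know the horizon $T$. The demand served and the social welfare are

$$\mathrm{ds}=\sum_{t=1}^T\sum_v\min(s^t_v,d^t_v),\qquad \mathrm{sw}=\mathrm{ds}-\sum_{t=2}^T\mathrm{em}(s^{t-1},s^t).$$

Let $\mathrm{opt}\le T$ be the best welfare in hindsight. A possibly randomized algorithm is *$c$-competitive* if $\mathbb E[\mathrm{sw}]\ge c\cdot\mathrm{opt}$ for every demand sequence. We write $\mathrm{cr}$ for the supremum of such $c$. A demand vector is *single-location* if it is concentrated at one vertex.

Given surge prices $r\ge0$, demand $d$ and new supply $s'$, a taxicab at $v$ finds a passenger with probability $\pi_v=\min(1,d_v/s'_v)$. (If $s'_v=0$, this is 1 when $d_v>0$ and 0 otherwise.) Its utility for going from $u$ to $v$ is $r_v\pi_v-\ell_{uv}$. As in [9], the prices *induce* $s'$ if every taxicab plays a best response in every min cost flow from the current supply to $s'$. We first let the algorithm choose the supply directly, and turn to prices in Section 3.3.

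### 2.2 Subsidies

A taxicab can collect at most one fare per step, a fare is at most 1, and the fares at $v$ total at most $d_v$. Driving costs that fares cannot cover must be paid from outside. Write $x^+=\max(x,0)$.

**Definition 2.1.** The *subsidy* required by flow $f$ under demand $d$ is

$$\mathrm{sub}(f,d)=\sum_v\max\Big\{\sum_u f(u,v)(\ell_{uv}-1)^+,\ \ \sum_u f(u,v)\ell_{uv}-d_v\Big\}.$$

An algorithm is *$\sigma$-subsidized* if it also chooses, online, flows $f^t$ from $s^{t-1}$ to $s^t$ such that

$$\mathbb E\sum_{t\ge2}\mathrm{sub}(f^t,d^t)\le\sigma\,\mathbb E[\mathrm{ds}]$$

for every demand sequence. The optimal ratio of such algorithms is $\mathrm{cr}_\sigma$.

The flows $f^t$ need not have minimum cost. Our guarantees hold even when welfare is charged their full cost.

If passengers pay at most 1, a platform that posts prices $r$ must contribute at least the *top-up* $\sum_v(r_v-1)^+\min(s'_v,d_v)$.

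**Lemma 2.2.** If every taxicab in $f$ plays a best response to $r$, then $\mathrm{sub}(f,d)$ is at most the top-up. In particular, every pricing scheme with prices at most 1 is $0$-subsidized.

*Proof.* Staying put has nonnegative utility, so $f(u,v)>0$ implies $\ell_{uv}\le r_v\pi_v$. Hence $(\ell_{uv}-1)^+\le(r_v-1)^+\pi_v$. Since $d_v\ge\pi_vs'_v$, we also have $\sum_uf(u,v)\ell_{uv}-d_v\le(r_v-1)\pi_vs'_v$. Both terms of the maximum are therefore at most $(r_v-1)^+\pi_vs'_v=(r_v-1)^+\min(s'_v,d_v)$. ∎

## 3 Online Algorithms for Social Welfare

Fix $0<\epsilon<1$, and let $R=1-\epsilon$ and $\alpha=\alpha_R$. For $U\subseteq V$, let $\alpha(U)$ be the largest size of an $R$-separated subset of $U$.

Proof overview: We serve all the demand with an enlarged supply, and then scale down (Lemma 3.1). A priority rule keeps long trips rare (Lemma 3.2), and a partition of the map limits their length (Lemma 3.3).

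### 3.1 Fleets and Ranks

A *fleet of size $N\ge1$* is a mass $N$ of taxicabs with an initial placement and an online rule. At time $t$ the rule sends mass exactly $d^t_v$ to each vertex $v$, and moves nothing else. A taxicab makes at most one trip per step, possibly of length zero. The fleet's *cost* is the total length of its trips, and its *excess* is the total of $(\text{length}-1)^+$, both weighted by mass.

**Lemma 3.1.** Suppose that a fleet of size $N$ has cost at most $(1-\theta)T$ and excess at most $\sigma T$ on every sequence of every length $T$, where $\theta>0$. Then there is a $\sigma$-subsidized, $(\theta/N)$-competitive algorithm.

*Proof.* Divide all masses by $N$. Then $s^t\ge d^t/N$, so $\mathrm{ds}\ge T/N$ and $\mathrm{sw}\ge\theta T/N$. The mass entering $v$ from other vertices is at most $d^t_v$, so the maximum in Definition 2.1 is attained by its first term. The total subsidy is thus at most $\sigma T/N$. ∎

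The following fleet serves the demand that falls in a zone $U\subseteq V$. It has an integer parameter $L\ge2$, and every taxicab carries a rank in $\{0,\dots,L-1\}$.

**`rank`$(U,L)$.** Start with one unit of each rank at each point of a largest $R$-separated subset of $U$. At every time step:

1. For $j=L-1,L-2,\dots,1$, perform *pass $j$*. While there is unsent mass of rank $j$ at some $u$ and unassigned demand at some $v\in U$ with $\ell_{uv}\le R$, send the smaller of the two amounts from $u$ to $v$.
2. Serve the remaining demand in $U$ with taxicabs of rank 0, wherever they are.
3. Increase by one, modulo $L$, the rank of every taxicab that was sent.

This fleet has size $L\alpha(U)$. Among nearby taxicabs, it prefers those that have made the most trips since they last had rank 0.

**Lemma 3.2.** Step 2 can always be carried out. Over any sequence, it serves at most a $1/L$ fraction of the demand in $U$.

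*Proof.* We maintain the following invariant. For each $j\ge1$, the taxicabs of rank $j$ are divided into batches of mass at most 1, and taxicabs in different batches are more than $R$ apart. Initially each unit is a batch.

One location from each nonempty batch gives an $R$-separated set. So the invariant implies that each rank $j\ge1$ has mass at most $\alpha(U)$. Rank 0 then has mass at least $\alpha(U)\ge1$, which suffices for Step 2.

Consider one time step. Taxicabs that leave rank $j$ only shrink the old batches. Those that enter rank $j$ have total mass at most 1, and we make them a new batch. They had rank $j-1$, so they were sent to vertices that still had unassigned demand when pass $j$ ended. Every such vertex is farther than $R$ from all unsent taxicabs of rank $j$. The invariant is preserved.

Let $F_j$ be the total mass of trips begun at rank $j$. For $j\ge1$, the final mass of rank $j$ is $\alpha(U)+F_{j-1}-F_j$, and this is at most $\alpha(U)$. Hence $F_0\le F_1\le\dots\le F_{L-1}$. These $L$ numbers sum to the total demand in $U$. ∎

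### 3.2 Competitive Ratios With and Without a Subsidy

**Lemma 3.3.** There is a partition of $V$ into zones $U$ of diameter at most $2\log_2(2\alpha)$ such that $\sum_U\alpha(U)\le2\alpha$.

*Proof.* Pick a vertex $v$ not yet in any zone. Let $B_i$ be the set of unassigned vertices within distance $iR$ of $v$. Take the least $i\ge0$ with $\alpha(B_{i+1})\le2\alpha(B_i)$. Make $B_{i+1}$ a zone, call $B_i$ its core, and repeat.

By minimality, $2^i\le\alpha(B_i)\le\alpha$. The zone therefore has diameter at most $2(i+1)R\le2\log_2(2\alpha)$. Every vertex of a later zone is farther than $R$ from $B_i$. So $R$-separated subsets of the cores unite to an $R$-separated set, and the packing numbers of the cores sum to at most $\alpha$. ∎

**Theorem 3.4.** Let $\sigma>0$, let $\sigma'=\min(\sigma,\epsilon/2)$, and let $D$ be as in (1). Every metric has a deterministic $\sigma$-subsidized algorithm with competitive ratio at least

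$$\frac{\epsilon\sigma'}{8D\,\alpha_{1-\epsilon}}.$$

In particular, $\mathrm{cr}\ge\epsilon^2/(16D\alpha_{1-\epsilon})$.

*Proof.* Run `rank`$(U,L)$ in every zone of Lemma 3.3, with $L=\lceil D/\sigma'\rceil$. The combined fleet has size at most $2L\alpha\le4D\alpha/\sigma'$. Trips in Step 1 have length at most $R$, and trips in Step 2 have length at most $D$. By Lemma 3.2, the excess is at most $DT/L\le\sigma'T$, and the cost is at most $RT+DT/L\le(1-\epsilon/2)T$. Apply Lemma 3.1. ∎

For $\sigma=0$ we use the following theorem of Klostermeyer and MacGillivray [11] (also [12, Theorem 4.6]). In a graph of independence number $\alpha$, at most $\binom{\alpha+1}2$ guards can answer any sequence of attacks online. An attack on an unoccupied vertex is answered by moving one guard there from a neighbor, and an attack on an occupied vertex needs no move.

**Theorem 3.5.** Every metric has a deterministic $0$-subsidized algorithm with competitive ratio at least $\epsilon/\binom{\alpha+1}2$, where $\alpha=\alpha_{1-\epsilon}$.

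*Proof.* Join two vertices if their distance is at most $R$. Consider the guards' strategy in this graph against independent random attacks, the $t$-th drawn from $d^t$. Let the fleet's mass at $u$ be the expected number of guards at $u$. At time $t$, send from $u$ to $v$ a mass equal to the probability that the attack is at $v$ and is answered from $u$.

This is a fleet of size at most $\binom{\alpha+1}2$, with cost at most $RT$ and no excess. Apply Lemma 3.1. ∎

### 3.3 Implementation via Surge Prices

Part (a) below is due to [9, Section 3]. We include a short proof.

**Theorem 3.6.**

(a) If all demand vectors are everywhere positive, then surge prices can induce every change of supply.

(b) If all demand vectors are single-location, then the algorithms of Theorems 3.4 and 3.5 have randomized versions that are induced by surge prices. They have the same guarantees, with the top-up in place of the subsidy.

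*Proof.* (a) By linear programming duality there is a 1-Lipschitz function $\psi\ge0$ with $\psi_v-\psi_u=\ell_{uv}$ whenever a min cost flow from $s$ to $s'$ uses $(u,v)$. Post $r_v=\psi_v/\pi_v$. The utility of going from $u$ to $w$ is $\psi_w-\ell_{uw}\le\psi_u$, with equality along the flow.

(b) On such inputs both fleets can be run with $N$ indivisible units, one of which is sent at each step. Choose a unit uniformly at random, and let the entire supply follow it. When that unit is sent from $u$ to $v$, post $r_v=\ell_{uv}$. All other prices are zero.

Following the unit is a best response, and the top-up for the trip is $(\ell_{uv}-1)^+$. The expected demand served is at least $T/N$. The expected distance and top-up are at most $1/N$ times the fleet's cost and excess, as in Lemma 3.1. ∎

The equilibrium in (a) need not be unique. In (b), an arbitrarily small increase in the posted price makes the move the only best response.

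## 4 Social Welfare in an Arbitrary Metric: Impossibility Results

The impossibility results of this section and the next use only single-location demands. They remain valid if the competitive and subsidy guarantees allow additive constants. They therefore also hold for everywhere positive demands: mixing $d^t$ with the uniform vector, with weight $2^{-t}$, changes all totals by $O(1)$.

Proof overview: We request locations in bursts that are too short, on average, to justify any online move. An offline algorithm profits from the unusually long bursts, but in a nonuniform metric it must be nearby when they occur. We therefore schedule the bursts along a tour of a few hubs (Lemma 4.1). A random choice of hubs makes the profits outweigh the cost of the tour (Lemma 4.2).

Given a nonempty set $Z\subseteq V$ of *hubs*, let $z(u)$ be a hub nearest to $u$, and let $\delta_u=\ell_{u,z(u)}$.

**Lemma 4.1.** Let $0<\epsilon\le1$, $\eta=\epsilon/20$ and $\gamma=(\epsilon/3)^{11}$. Suppose that $Y\subseteq V$ satisfies

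$$\ell_{uv}\ \ge\ \beta_u:=\max\{1+\epsilon,\ \delta_u/2\}\qquad\text{for all distinct }u,v\in Y.$$

If $g=\gamma|Y|-|Z|/\eta$ is positive, then $\mathrm{cr}\le1/g$.

*Proof.* Fix a large number $H$.

*The tour.* Give each hub $z$ a clock $\tau_z$, initially 0. A walker starts at any hub. While it is at $z$, the clock $\tau_z$ advances continuously and the other clocks stand still. If $\tau_z$ reaches $H$, the tour ends. If $\tau_z=\tau_{z'}+\eta\ell_{zz'}$ for some other hub $z'$, the walker moves to $z'$. Thus

$$|\tau_z-\tau_{z'}|\le\eta\ell_{zz'}\quad\text{at all times.}\tag{2}$$

The reading of the clock at the walker's position starts at 0 and is never negative. It rises by at most $|Z|H$ in total, and each move lowers it by $\eta$ times the distance moved. So the tour is finite and has length at most $|Z|H/\eta$. By (2), every clock ends at $H-\eta\Delta$ or more.

*The demand.* For $u\in Y$ let $\mu_u=(1-\epsilon/4)\beta_u\ge1+\epsilon/2$. Whenever $\tau_{z(u)}$ reaches a positive multiple of $\mu_u$, the walker pauses at $z(u)$ and we issue a *burst* at $u$. A burst is a run of time steps with all demand at $u$. After each step it ends independently with probability $1/\mu_u$. Bursts that fall due together are issued in a fixed order. The demand sequence consists of these bursts only, so $\mathbb E[T]<\infty$.

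Let $\kappa_u$ be $\mu_u$ times the number of completed bursts at $u$. At all times $\tau_{z(u)}-\mu_u\le\kappa_u\le\tau_{z(u)}$. For distinct $u,v\in Y$ we have $\ell_{z(u),z(v)}\le\delta_u+\ell_{uv}+\delta_v\le5\ell_{uv}$. By (2),

$$\kappa_v-\kappa_u\ \le\ 5\eta\,\ell_{uv}+\mu_u\ \le\ \ell_{uv}.\tag{3}$$

*Online welfare.* For $x\in V$ define $\phi(x)=\min_{u\in Y}(\kappa_u+\ell_{ux})$. This function is 1-Lipschitz, takes values in $[0,H+\Delta]$, and never decreases over time. By (3), $\phi(u)=\kappa_u$ for $u\in Y$. Let $\phi^t$ be the function before step $t$ and $\phi^{t+1}$ the function after it.

If step $t$ has its demand at $u$, the algorithm serves $s^t_u$. With conditional probability $1/\mu_u$ the burst then ends, and $\phi(u)$ rises by $\mu_u$. Hence $s^t_u$ is at most the conditional expectation of $\langle s^t,\phi^{t+1}-\phi^t\rangle$. The Lipschitz property gives

$$-\mathrm{em}(s^t,s^{t+1})\le\langle s^{t+1}-s^t,\phi^{t+1}\rangle.$$

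Summing, the terms telescope:

$$\mathbb E[\mathrm{sw}]\le\mathbb E\big[\langle s^T,\phi^{T+1}\rangle-\langle s^1,\phi^1\rangle\big]\le H+\Delta.$$

*Offline welfare.* Let the entire supply follow the walker. When a burst at $u$ has length $b>2\delta_u$, make the round trip from $z(u)$ to serve it. The burst then contributes $(b-2\delta_u)^+$.

Since $2\delta_u\le4\beta_u\le16\mu_u/3$, the integer $j=\lceil2\delta_u\rceil$ is at most $7\mu_u$. The function $(1-1/\mu)^\mu$ increases with $\mu$, and at $\mu=1+\epsilon/2$ it is at least $(\epsilon/3)^{3/2}$. Therefore

$$\mathbb E(b-2\delta_u)^+\ge\mathbb E(b-j)^+=\mu_u(1-1/\mu_u)^j\ge\gamma\mu_u.$$

In expectation, the bursts at $u$ thus contribute at least $\gamma$ times the final value of $\kappa_u$. That value is at least $H-\eta\Delta-\mu_u$. Subtracting the length of the tour gives $\mathbb E[\mathrm{opt}]\ge gH-O(1)$, where the last term does not depend on $H$. Let $H\to\infty$. ∎

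**Lemma 4.2.** Let $P\subseteq V$ have $m$ points, and let $1\le n<m$. There are $Z,Y\subseteq P$ with $|Z|=n$ and $|Y|\ge n\ln(m/n)$ such that $\ell_{uv}\ge\delta_u/2$ for all distinct $u,v\in Y$.

*Proof.* Order $P$ uniformly at random, and let $Z$ be the first $n$ points. Put a later point in $Y$ if its nearest predecessor is in $Z$, breaking ties by a fixed order on $P$.

Condition on the $i$-th point and on the set of its predecessors. Its nearest predecessor is then equally likely to occupy each of the first $i-1$ positions. Hence

$$\mathbb E|Y|=\sum_{i=n+1}^m\frac n{i-1}\ge n\ln(m/n).$$

Fix an order for which $|Y|$ is at least this large. If $u,v\in Y$ and $u$ precedes $v$, then $\delta_v\le\ell_{uv}$ by the definition of $Y$. Consequently $\delta_u\le\ell_{uv}+\delta_v\le2\ell_{uv}$. ∎

**Theorem 4.3.** There is an absolute constant $C$ such that, for every metric and every $0<\epsilon\le1$,

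$$\mathrm{cr}\le\frac{C}{\epsilon^{12}\,\alpha_{1+\epsilon}}.$$

*Proof.* Let $K=\exp(21\cdot3^{11})$. We first show that

$$\mathrm{cr}\le2K/\alpha_2.\tag{4}$$

This is trivial if $\alpha_2<K$. Otherwise apply Lemma 4.2 to a largest 2-separated set, with $n=\lfloor\alpha_2/K\rfloor$. Lemma 4.1 applies with $\epsilon=1$, and

$$g\ge3^{-11}n\ln K-20n=n\ge\alpha_2/(2K).$$

For general $\epsilon$, let $\gamma$ and $\eta$ be as in Lemma 4.1. Let $P$ be a $(1+\epsilon)$-separated set of size $m=\alpha_{1+\epsilon}$, and let $Z$ be a maximal 2-separated subset of $P$.

If $|Z|\ge\gamma\eta m/4$, then (4) gives $\mathrm{cr}\le8K/(\gamma\eta m)$. Otherwise take $Y=P\setminus Z$. By maximality, $\delta_u\le2$ on $Y$, so Lemma 4.1 applies with $g\ge3\gamma m/4-\gamma m/4=\gamma m/2$. Since $\gamma\eta=\Theta(\epsilon^{12})$, both cases give the theorem. ∎

**Corollary 4.4.** Fix $0<\epsilon<1$.

(a) If all distances exceed $1+\epsilon$, then $\mathrm{cr}=\Theta(1/k)$, so `stay` is optimal up to a constant.

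(b) If no distance lies in $(1-\epsilon,1+\epsilon]$, then $\mathrm{cr}$ is $O(1/\alpha_1)$ and $\Omega(1/(\alpha_1\log2\alpha_1))$. If in addition the diameter is bounded, then $\mathrm{cr}=\Theta(1/\alpha_1)$.

(c) For finite subsets of a normed space of fixed dimension, both $\mathrm{cr}$ and $\mathrm{cr}_0$ are $\Theta(1/\alpha_1)$.

*Proof.* In (a), $\alpha_{1+\epsilon}=k$, and `stay` serves at least $1/k$ per step. In (b), $\alpha_{1-\epsilon}=\alpha_1=\alpha_{1+\epsilon}$.

For (c), a volume argument gives $\alpha_{1/4}=O(\alpha_2)$. A maximal $1/4$-separated set yields a partition into at most $\alpha_{1/4}$ cells of diameter at most $1/2$. One unit per cell is a fleet with cost at most $T/2$ and no excess. Apply Lemma 3.1 and (4). ∎

## 5 Social Welfare with a Limited Subsidy: Impossibility Results

By Corollary 4.4(c), a subsidy gains only a constant factor in fixed dimension. We now construct metrics on which it gains a factor of order $\alpha$.

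Proof overview: Past requests carry colors, and each new request is close to two color classes. The adversary sees which class supplies more taxicabs and gives the request the other color. Unsubsidized service thus makes the classes more uneven (Lemma 5.2), and in the long run only subsidized trips can undo this.

Fix $\alpha\ge1$, and let $A=\alpha+1$ and $M=A^3$. The vertices of the metric $V_\alpha$ are all sequences

$$(e_1,c_1,\dots,e_{i-1},c_{i-1},e_i),\qquad1\le i\le M,$$

where each $e_j$ is a set of two colors from $\{1,\dots,A\}$, and $c_j\in e_j$. For $j<i$, the distance between this vertex and its prefix $(e_1,c_1,\dots,e_j)$ is $4/3$ if $c_j\notin e_i$. All other distances between distinct vertices are $2/3$. The triangle inequality holds because $4/3=2\cdot2/3$.

**Lemma 5.1.** In $V_\alpha$ we have $\alpha_R=\alpha$ for all $2/3\le R<4/3$.

*Proof.* An $R$-separated set consists of a vertex $(e_1,c_1,\dots,e_i)$ and some of its prefixes. For members ending at positions $j<j'$ we have $c_j\notin e_{j'}$. So the colors $c_j$ of the proper prefixes are distinct and avoid $e_i$, and there are at most $A-2$ of them. The choice $e_j=\{j,A\}$ and $c_j=j$, for $j\le A-1$, attains the bound. ∎

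Fix an online algorithm. Follow a random taxicab along its flows, with probabilities taken over both the taxicab and the algorithm's coins. These probabilities depend only on the demand so far, so an oblivious adversary can compute them.

The demand consists of *rounds* of $M$ *stages*. Stage $i$ places all demand, for two time steps, at a vertex $v_i=(e_1,c_1,\dots,e_i)$. At the start of a round all vertices are uncolored. After stage $i$, the vertex $v_i$ receives color $c_i$. Let $x_c$ be the probability that the taxicab is at a vertex of color $c$.

*Choosing $e_i$.* Since $\sum_cx_c\le1$, the $\lfloor A/2\rfloor+1$ smallest values $x_c$ are at most $2/A$. Two of them differ by at most $(2/A)/\lfloor A/2\rfloor\le6/A^2$. Let $e_i=\{a,b\}$ be such a pair of colors.

*Choosing $c_i$.* Call a move *bad* if it has length $4/3$, or if it ends at a vertex other than $v_i$. By Definition 2.1, bad moves require a subsidy of at least $1/3$ per unit of mass. Let $\xi_i$ be the probability that the taxicab makes a bad move in stage $i$.

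Without a bad move, the taxicab either stays put or moves once, to $v_i$. In that case it can end the stage at $v_i$ only if it started on color $a$, on color $b$, or at an uncolored vertex. Let $p_i$, $q_i$ and $w_i$ be the probabilities that it makes no bad move, ends at $v_i$, and started in these three ways, respectively. Set $c_i=a$ if $q_i\ge p_i$, and $c_i=b$ otherwise. Let $y_i=\max(p_i,q_i)$.

**Lemma 5.2.** In every round,

$$\sum_iw_i\le1+\sum_i\xi_i\qquad\text{and}\qquad\sum_iy_i^2\le\frac6{A^2}\sum_iy_i+\frac4A\sum_i(w_i+\xi_i).$$

*Proof.* In stage $i$, the probability of being at an uncolored vertex drops by at least $w_i-\xi_i$. It starts at 1 and remains nonnegative, which proves the first inequality.

For the second, let $h=4/A$ and

$$\Psi(x)=\sum_c\big((h-x_c)^+\big)^2.$$

A round starts with $x=0$, where $\Psi$ is largest. So the total change of $\Psi$ over a round is at most zero.

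Consider stage $i$, and assume by symmetry that $c_i=a$. Obtain $x'$ from $x$ by transferring $y_i=q_i$ from color $b$ to color $a$. Since $y_i\le x_b$ and $x_a,x_b\le2/A$, both coordinates stay in $[0,h]$. Thus

$$\Psi(x')-\Psi(x)=2y_i^2+2y_i(x_a-x_b)\ge2y_i^2-12y_i/A^2.$$

The actual vector after the stage is obtained from $x'$ by removing some mass and adding at most $w_i+\xi_i$ in total. Removing mass cannot lower $\Psi$, and adding mass lowers it by at most $2h$ per unit. The change of $\Psi$ in the stage is therefore at least

$$2y_i^2-\frac{12y_i}{A^2}-\frac8A(w_i+\xi_i).$$

Sum over the round. ∎

**Theorem 5.3.** For every $\alpha\ge1$ and $\sigma\in[0,1]$, the metric $V_\alpha$ satisfies

$$\mathrm{cr}_\sigma=\Theta\left(\frac\sigma\alpha+\frac1{\alpha^2}\right),$$

with absolute constants. On single-location demands, the same holds for the optimal ratio of surge pricing schemes whose expected top-up is at most $\sigma\,\mathbb E[\mathrm{ds}]$.

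*Proof.* The algorithms are given by Theorems 3.4, 3.5 and 3.6(b), with $\epsilon=1/3$. By Lemma 2.2, it suffices to prove the impossibility for $\sigma$-subsidized algorithms. If $\sigma>1/48$, it follows from Theorem 4.3 with $\epsilon=1/4$. So assume that $\sigma\le1/48$.

Run many rounds, and let bars denote averages over all stages. Let $S$ be the average expected demand served per stage, and let $\omega=\bar w+\bar\xi$. Stage $i$ serves at most $2(p_i+q_i+w_i+\xi_i)$ in expectation, so

$$S\le4\bar y+2\omega.$$

Lemma 5.2 and convexity give $\bar y^2\le6\bar y/A^2+4\omega/A$, and hence

$$\bar y\le6/A^2+2\sqrt{\omega/A}.$$

The subsidy bound gives $\bar\xi/3\le\sigma S$. With Lemma 5.2, this yields

$$\omega\le1/M+2\bar\xi\le1/A^3+6\sigma S.$$

Combining the three inequalities,

$$S\ \le\ \frac{24}{A^2}+\frac8{A^2}+8\sqrt{\frac{6\sigma S}A}+\frac2{A^3}+12\sigma S\ \le\ \frac{33}{A^2}+\frac{384\sigma}A+\frac S2.$$

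The last step uses $8\sqrt{6\sigma S/A}\le S/4+384\sigma/A$ and $12\sigma\le1/4$. Thus $S\le66/A^2+768\sigma/A$.

The algorithm's expected welfare per stage is at most $S$. Moving the entire supply to every request earns at least $2-4/3=2/3$ per stage. The competitive ratio is therefore at most $99/A^2+1152\sigma/A$. Additive constants in either guarantee vanish from the averages as the number of rounds grows. ∎

## 6 Discussion

For every metric with no distances near the value of a ride, the packing number determines the competitive ratio up to a logarithmic factor. On the metrics of Section 5, attaining this ratio requires a constant fraction of rides' worth of subsidy, and unsubsidized prices attain only its square.

We do not know whether the logarithm is necessary. It enters only because a taxicab of rank 0 may have to cross its zone. The constant in Theorem 4.3 is very large, and we have not tried to optimize it. Our algorithms start from largest separated sets, which are NP-hard to find in general metrics.

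Two questions concern prices. First, when demand is spread over several locations and vanishes at others, a price cannot hold a nearby idle driver in place while it attracts a more distant one. We do not know whether surge prices alone attain Theorem 3.4 on such inputs. Second, the metric $V_\alpha$ has exponentially many points. It would be interesting to know whether a subsidy can gain a polynomial factor on a map of size polynomial in $\alpha$.
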